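# Variance–Gain Curves of Activation Functions: A Realizability Criterion and Sharp Limits of Stability in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much stability the Gaussian signature of an activation can certify. In a wide random network whose units take $k$ inputs each, the variance map and the perturbation gain are
$$
f(q)=\sigma_W^2\,m_2(\sqrt q)+\sigma_b^2,\qquad \chi(q)=\sigma_W^2\,g_2(\sqrt q)^2 .
$$
Mali, Hall, Williams and Richards obtain local stability from the separate conditions $|f'|<1$ and $\chi<1$. They propose designing activations with prescribed curves $(m_2,g_2)$, and extending the theory to vector-valued activations. We characterize the attainable curves by complete monotonicity. At an equilibrium, $\chi<1/(k+2)$ implies $|f'|<1$, and this constant is optimal. Among scalar activations with $\chi\le1-\varepsilon$ at every scale, the largest possible number of stable equilibria is
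$$
\Theta\big(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\big).
$$
The variance has a limit in $[0,\infty]$ whenever $(k-2)\chi\le1$ on an interval containing its orbit, again with the optimal constant. Hence no scalar activation and no two-input gated unit can sustain oscillation. With three inputs, two steps of the variance map can approximate any smooth interval map, and chaos occurs for a set of weight scales of positive measure.

## 1 Introduction

The mean-field theory of deep networks describes an activation $\phi$ through two Gaussian averages [2, 3]. The second moment $m_2$ transports the variance of the signal, and the root-mean-square slope $g_2$ transports small perturbations. Mali et al. [1] include both in a nine-dimensional integral signature. Their propagation criticality theorem treats an equilibrium $q^\star=f(q^\star)$ under the hypotheses
$$
|f'(q^\star)|<1\qquad\text{and}\qquad \sigma_W\,g_2(\sqrt{q^\star})<1 .\tag{1}
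$$
We ask how far this theorem can be strengthened. Can one hypothesis replace the other? Does a gain below one at every scale make the equilibrium unique? Must the variance settle at all?

**From separate coordinates to coupled curves.** The curves $m_2(\cdot)$ and $g_2(\cdot)$ come from the same function, so they constrain each other. We identify all of these constraints. This settles the feasibility part of the design problem in [1, Section 8], and the simplest constraint already determines the exact relation between the two conditions in (1).

**The number of inputs.** Gated linear units take two preactivations [11], and maxout units take several [12]. The number $k$ of inputs decides which variance dynamics are possible. For $k\le2$ every orbit has a limit. For $k=3$ the dynamics can be as complicated as those of any smooth interval map. From $k=4$ on, oscillation is possible even when the gain is below one at every scale.

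**Contributions.**

1. **Realizability:** a necessary and sufficient condition for a pair of curves to be approximable by activations, and an exact criterion for scalar activations (Theorem 3.1).
2. **Criticality region:** the optimal threshold $1/(k+2)$ below which the gain controls the variance, and the optimal threshold $6\sqrt2-8$ for scalar activations with $\phi(0)=0$ (Theorems 4.1 and 4.2).
3. **Number of equilibria:** matching bounds of order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ under a uniform gain margin $\varepsilon$ (Theorem 4.3).
4. **Global convergence:** the condition $(k-2)\chi\le1$, with examples showing that it is sharp (Theorem 5.1 and Section 6).
5. **Universality:** arbitrary smooth dynamics with three inputs, and exponentially growing finite-width fluctuations (Theorem 5.2 and Corollary 5.2).

**Paper organization.** Section 2 contains definitions and two Gaussian lemmas. Section 3 proves the realizability criterion. Sections 4 and 5 treat equilibria and global dynamics, and Section 6 works out explicit examples. Earlier work is discussed in Section 7 and remaining questions in Section 8.

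## 2 Preliminaries

Throughout, $G\sim\mathcal N(0,I_k)$ and $Z=\sqrt q\,G$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Activations and Their Curves

**Definition 2.1 (Variance and gain curves).** An *activation with $k$ inputs* is a nonzero $\phi\in H^1_{\rm loc}(\mathbb R^k;\mathbb R^d)$, for any $d$, such that
$$
M(q):=\mathbb E|\phi(Z)|^2,\qquad N(q):=\mathbb E\|\nabla\phi(Z)\|_F^2
$$
are finite for all $q>0$. It is *scalar* if $k=d=1$. In the notation of [1], $M(q)=m_2(\sqrt q)$ and $N(q)=g_2(\sqrt q)^2$.

The functions $q^{k/2}M$ and $q^{k/2}N$ are Laplace transforms of positive measures in the variable $1/(2q)$. In particular, $M$ and $N$ are real-analytic.

Consider layers of $n$ units, each receiving $k$ preactivations, with independent $\mathcal N(0,\sigma_W^2/n)$ weights and $\mathcal N(0,\sigma_b^2)$ biases. Given the previous layer, the preactivations are independent centered Gaussians. Their variance obeys
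$$
\hat q_{\ell+1}=\sigma_b^2+\frac{\sigma_W^2}{n}\sum_{i=1}^n\big|\phi(\sqrt{\hat q_\ell}\,G_{\ell,i})\big|^2 ,\tag{2}
$$
where the $G_{\ell,i}$ are independent copies of $G$.

**Definition 2.2 (Variance map and gain).** For $\sigma_W>0$ and $\sigma_b\ge0$, put $f=\sigma_W^2M+\sigma_b^2$ and $\chi=\sigma_W^2N$. An *orbit* is a sequence $q_{\ell+1}=f(q_\ell)$ with $q_0>0$. An *equilibrium* is a fixed point $q^\star>0$ of $f$.

Orbits are the infinite-width version of (2). The gain $\chi$ multiplies the mean square of an infinitesimal isotropic perturbation that is independent of the preactivations.

### 2.2 Gaussian Identities

For $a\in\mathbb R$, define
$$
P_a(q):=N(q)-2a\,qM'(q)+a^2q\big(kM(q)+2qM'(q)\big).
$$

**Lemma 2.1 (Quadratic identity).** *Every activation satisfies $P_a(q)=\mathbb E\|\nabla\phi(Z)-a\,\phi(Z)Z^\top\|_F^2$. Consequently,*
$$
kf+2qf'>0,\qquad q\,f'^2\le\chi\,(kf+2qf').\tag{3}
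$$

*Proof.* Differentiating the Gaussian density in $q$ gives
$$
\mathbb E\big[|Z|^2|\phi(Z)|^2\big]=q(kM+2qM'),
$$
which is positive. Gaussian integration by parts gives $\mathbb E[Z\cdot\nabla u]=\mathbb E[(|Z|^2/q-k)u]$. With $u=|\phi|^2$ this reads $\mathbb E\langle\phi,\nabla\phi\,Z\rangle=qM'$. Expanding the square proves the identity.

Since $P_a\ge0$ for every $a$, we have $qM'^2\le N(kM+2qM')$. Multiply by $\sigma_W^4$ and use $\sigma_W^2M\le f$. ∎

**Lemma 2.2 (Poincaré inequality on the half-line).** *Let $k=1$ and $X=|Z|$. Let $u$ be locally absolutely continuous on $[0,\infty)$, with $u(0)=0$ and $u(X),u'(X)\in L^2$. Put $b=\mathbb Eu'(X)$. Then $qb=\mathbb E[Xu(X)]$ and*
$$
\mathbb Eu(X)^2\le q\Big(\tfrac23b^2+\tfrac13\mathbb Eu'(X)^2\Big)\le q\,\mathbb Eu'(X)^2 .
$$

*Proof.* Expand the odd extension of $u$ in the orthonormal Hermite polynomials of $\mathcal N(0,q)$. Only odd coefficients $u_j$ occur. They satisfy $u_1=\mathbb E[Xu]/\sqrt q=\sqrt q\,b$, $\sum u_j^2=\mathbb Eu^2$ and $\sum ju_j^2=q\,\mathbb Eu'^2$. Now use $j\ge3$ for all terms after the first. ∎

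## 3 Realizable Variance–Gain Curves

A function $h$ on $(0,\infty)$ is *completely monotone* if $(-1)^jh^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem, this holds exactly when $h$ is the Laplace transform of a positive measure on $[0,\infty)$. The measure is unique, and the class is closed under finite pointwise limits [13].

**Theorem 3.1 (Realizability).** *Let $M>0$ be continuously differentiable on $(0,\infty)$, and let $N\ge0$. The following are equivalent.*

1. *$(M,N)$ is a pointwise limit of the curves of activations with $k$ inputs.*
2. *For every $a\in\mathbb R$, the function $q^{k/2}P_a(q)$ is completely monotone in $1/q$.*
3. *There are a radial activation $\rho(|x|)\ge0$, with curves $(M_\rho,N_\rho)$, and a positive measure $\nu$ on $[0,\infty)$ such that*
$$
M=M_\rho,\qquad N=N_\rho+(2\pi q)^{-k/2}\int e^{-t/(2q)}\,\nu(dt).
$$

*The approximants in item 1 can be taken in $C_c^\infty(\mathbb R^k;\mathbb R)$. For $k=1$, the pair is attained exactly by a scalar activation if and only if item 3 holds with $N-N_\rho=\mathbb E\zeta(|Z|)$ for a function $\zeta\ge0$ that vanishes a.e. on $\{\rho=0\}$.*

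*Proof.* **(1 ⇒ 2).** For an activation, Lemma 2.1 exhibits $q^{k/2}P_a$ as a Laplace transform of a positive measure. Pointwise convergent Laplace transforms of positive measures are locally bounded on the right half-plane. By Vitali's theorem they converge locally uniformly, together with their derivatives. Thus $P_a$ passes to the limit.

**(2 ⇒ 3).** Put $s=1/(2q)$, $A(s)=(2\pi q)^{k/2}M$, $B(s)=(2\pi q)^{k/2}N$ and $D=-\frac k2A-sA'$. Then
$$
(2\pi q)^{k/2}P_a=B-2aD-a^2A'.
$$
Taking $a=0$ shows that $B$ is completely monotone. Dividing by $a^2$ and letting $a\to\infty$ shows the same for $-A'$, hence for $A$. Taking $a=\pm1$ shows that $D$ is a difference of completely monotone functions. So $A,B,D$ are Laplace transforms of measures $\alpha\ge0$, $\beta\ge0$ and $\tau$, and uniqueness gives
$$
\beta-2a\tau+a^2t\,\alpha\ge0\qquad\text{for all }a.\tag{4}
$$
In particular, $\tau$ is absolutely continuous with respect to $t\alpha$. The identity $-A'=s^{-1}(\frac k2A+D)$ says that
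$$
t\,\alpha(dt)=\big(\tfrac k2\alpha+\tau\big)([0,t])\,dt .\tag{5}
$$
Hence $t\alpha$ and $\tau$ have Lebesgue densities. Also $\alpha(\{0\})=0$, since otherwise (5) would give $\alpha$ a nonintegrable density of order $1/t$ near zero.

Let $\omega_kt^{k/2-1}dt$ be the image of Lebesgue measure under $x\mapsto|x|^2$. Let $U$ be the density of $\alpha$ with respect to it, and $V$ that of the absolutely continuous part of $\beta$. By (5), $U$ is locally absolutely continuous on $(0,\infty)$ and $\tau=\omega_kt^{k/2}U'\,dt$. Applying (4) to rational $a$ yields $tU'^2\le UV$ a.e.

The derivative of $r\mapsto\sqrt{U(r^2)+\delta}$ is therefore bounded in absolute value by $\sqrt{V(r^2)}$. Letting $\delta\downarrow0$, we find that $\rho(r)=\sqrt{U(r^2)}$ is locally absolutely continuous with $\rho'(r)^2\le V(r^2)$. Both $\rho(|x|)$ and its gradient are square-integrable near the origin. The function is in $H^1_{\rm loc}$: for $k=1$ because it is even, and for $k\ge2$ because almost every coordinate line misses the origin. Take $\nu=\beta-\omega_kt^{k/2-1}\rho'(\sqrt t)^2dt$.

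**(3 ⇒ 1).** Cutting off and mollifying $\rho(|x|)$ gives $\psi\in C_c^\infty$ whose curves approximate $(M_\rho,N_\rho)$. Truncating and smoothing $\nu$ gives $w\in C_c^\infty$ such that $\mathbb Ew(Z)^2$ approximates $N-N_\rho$. By the Riemann–Lebesgue lemma, the curves of
$$
\psi(x)+\sqrt2\,j^{-1}w(x)\sin(jx_1)\tag{6}
$$
tend to $(M_\psi,\;N_\psi+\mathbb Ew(Z)^2)$ as $j\to\infty$. All these limits are locally uniform in $q$, so a diagonal sequence works.

**Exact attainment.** For a scalar activation, put $\gamma(r)=(\phi(r),\phi(-r))/\sqrt2$. Uniqueness of Laplace transforms gives $\rho=|\gamma|$, and we may take $\zeta=|\gamma'|^2-\rho'^2$. This vanishes a.e. on $\{\gamma=0\}$.

Conversely, solve $\theta'=\sqrt\zeta/\rho$ on each component of $\{\rho>0\}$, with $\theta(0)=\pi/4$ if $\rho(0)>0$. Let $\gamma=\rho\,(\cos\theta,\sin\theta)$ there, and $\gamma=0$ elsewhere. Then
$$
|\gamma(r_2)-\gamma(r_1)|\le\int_{r_1}^{r_2}\sqrt{\rho'^2+\zeta}\,,
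$$
so $\gamma$ is locally absolutely continuous, and $|\gamma'|^2=\rho'^2+\zeta$ a.e. Its two coordinates agree at zero, so they define the required $\phi$. ∎

**Remark 3.1 (ReLU's variance curve).** Let $\phi(x)=x\cos(\omega\log x)$ for $x>0$ and $\phi(x)=|x|\sin(\omega\log|x|)$ for $x<0$. Then $M(q)=q/2$ and $N(q)=(1+\omega^2)/2$. Thus ReLU's variance curve is compatible with every constant $N\ge1/2$, and by item 3 with no smaller one.

## 4 The Criticality Region and the Number of Equilibria

### 4.1 The Exact Region

**Theorem 4.1 (Attainable slopes and gains).** *At every equilibrium, $\lambda=f'(q^\star)$ and $\chi=\chi(q^\star)$ satisfy*
$$
\boxed{\ \lambda>-\frac k2,\qquad \chi\ge\frac{\lambda^2}{k+2\lambda}.\ }
$$
*Every pair satisfying these inequalities is a limit of attained pairs. For $k=1$, this remains true for smooth scalar activations that equal ReLU outside a compact interval. In particular, $\chi<1/(k+2)$ implies $|\lambda|<1$, and no larger constant has this property.*

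*Proof.* The inequalities are (3) at $f=q$. If $|\lambda|\ge1$, they give $\chi\ge\lambda^2/(k+2|\lambda|)\ge1/(k+2)$.

For the converse, let $a=\lambda/(k+2\lambda)<1/2$. Let $\psi$ be the multiple of $e^{a|x|^2/2}$ with $\mathbb E\psi(G)^2=1$. Then
$$
\mathbb E\big[|G|^2\psi(G)^2\big]=\frac{k}{1-2a}=k+2\lambda,\qquad \mathbb E|\nabla\psi(G)|^2=\frac{\lambda^2}{k+2\lambda}.
$$
Let $\eta$ be a smooth compactly supported cutoff equal to one near the origin. Take $\eta(x/R)\psi(x)$, and add $(1-\eta(x/R))x_+$ if $k=1$. As $R\to\infty$,
$$
(M(1),M'(1),N(1))\to\big(1,\ \lambda,\ \lambda^2/(k+2\lambda)\big).
$$
The oscillation in (6) raises the last limit by any prescribed amount and leaves the first two unchanged. Finally, $\sigma_b=0$ and $\sigma_W^2=1/M(1)$ make $q^\star=1$ an equilibrium. Pairs with $\lambda$ slightly above one show that the threshold is optimal. ∎

The scalar examples belong to the smooth linear-growth class of [1]. They have asymptotic slopes $(1,0)$, finite slope variation and a bounded compensated primitive.

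### 4.2 Activations That Vanish at the Origin

Seven of the eight activations classified in [1] satisfy $\phi(0)=0$. This improves the threshold.

**Theorem 4.2 (Sharp threshold when $\phi(0)=0$).** *A scalar activation with $\phi(0)=0$ satisfies*
$$
(6\sqrt2-8)\,f'(q)\le\chi(q)\qquad\text{for all }q>0.
$$
*Hence $\chi(q^\star)<6\sqrt2-8$ implies $|f'(q^\star)|<1$. The threshold is optimal even among nondecreasing Lipschitz activations that equal ReLU outside a compact interval.*

*Proof.* By rescaling we may take $q=1$. Since $\phi(x)^2=o(|x|)$ at zero, integration by parts gives $\mathbb E[(\phi^2)'/G]=\mathbb E[\phi^2(1+G^{-2})]$. Both sides are finite by Hardy's inequality. With the identities in the proof of Lemma 2.1, this yields
$$
\mathbb E\big(\phi'-(G^{-1}+aG)\phi\big)^2=N+(a^2+2a-1)M-2a(1-a)M'.
$$
For $a=\sqrt2-1$, the right side is $N-(6\sqrt2-8)M'$. This proves the inequality, and Theorem 4.1 supplies $f'(q^\star)>-1/2$.

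Equality holds for $\psi(x)=x_+e^{ax^2/2}$. Its integrals at $q=1$ converge because $a<1/2$, and $M'(1)/M(1)=4+3\sqrt2$. The activations $\phi_R=\min\{\psi,\max(R,x)\}$ have the stated form, with $0\le\phi_R\le\psi$ and $0\le\phi_R'\le\psi'$. Their values $M(1),M'(1),N(1)$ converge to those of $\psi$ by dominated convergence. Choose $\sigma_W$ so that $f'(1)$ is slightly above one, and put $\sigma_b^2=1-\sigma_W^2M(1)>0$. ∎

### 4.3 Counting Equilibria under a Uniform Gain Bound

If a scalar activation satisfies $\sigma_W\operatorname{Lip}(\phi)<1$, then $\sigma\mapsto\sqrt{f(\sigma^2)}$ is a contraction, and there is at most one equilibrium. We now measure what is lost when $\sup_\sigma g_2(\sigma)$ replaces the Lipschitz constant.

**Theorem 4.3 (Number of equilibria).** *Let $0<\varepsilon\le1/2$.*

1. *If a scalar activation has $\chi(q)\le1-\varepsilon$ for all $q>0$, then $f$ has at most $C\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ equilibria.*
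2. *There are a bounded scalar activation of finite slope variation and parameters $\sigma_W,\sigma_b$ such that $\chi(q)\le1-\varepsilon$ for all $q>0$, and at least $c\,\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ equilibria satisfy both conditions in (1).*

We use the Poisson–Jensen inequality [14, Chapter II]. Let $A$ be bounded and analytic on $\operatorname{Re}s\ge\delta$, with real zeros $s_j>\delta$. For real $s_0>\delta$ with $A(s_0)\ne0$,
$$
\log|A(s_0)|+\sum_j\log\frac{s_0+s_j-2\delta}{|s_0-s_j|}\le\frac1\pi\int_{\mathbb R}\frac{(s_0-\delta)\log|A(\delta+i\tau)|}{(s_0-\delta)^2+\tau^2}\,d\tau .\tag{7}
$$

*Proof of the upper bound.* We bound the sum of the equilibria and the sum of their reciprocals.

**Step 1: normalization.** Put $X=|Z|$ and
$$
\rho(r)=\Big(\sigma_b^2+\tfrac12\sigma_W^2\big(\phi(r)^2+\phi(-r)^2\big)\Big)^{1/2}.
$$
This is the norm of a locally absolutely continuous curve in $\mathbb R^3$. Hence $f(q)=\mathbb E\rho(X)^2$ and $\mathbb E\rho'(X)^2\le\chi(q)\le1-\varepsilon$. Lemma 2.2 applied to $\rho-\rho(0)$ gives
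$$
\big|\sqrt{f(q)}-\rho(0)\big|\le(1-\varepsilon/2)\sqrt q .\tag{8}
$$
If $\rho(0)=0$, there is no equilibrium. Otherwise replace $\rho(r)$ by $\rho(\rho(0)r)/\rho(0)$. This preserves the gain bound and the number of equilibria, so we may assume $\rho(0)=1$.

By (8), all equilibria lie in $[1/4,4/\varepsilon^2]$. By analyticity there are finitely many, say $q_1,\dots,q_m$. Define
$$
A(s)=\int_0^\infty\big(\rho(r)^2-r^2\big)e^{-sr^2/2}\,dr .
$$
Then $A(1/q)=\sqrt{\pi q/2}\,(f(q)-q)$, so $A$ vanishes at $s_j=1/q_j$. Moreover, (8) gives $|A(s)|\le C\sqrt q\,(1+q)$ whenever $\operatorname{Re}s\ge1/q$.

**Step 2: the sum of the equilibria.** Take $q_0=16/\varepsilon^2$, $s_0=1/q_0$ and $\delta=s_0/2$. By (8), $\sqrt{f(q_0)}\le\sqrt{q_0}-1$, so $|A(s_0)|\ge1$. The right side of (7) is at most $\log(C\varepsilon^{-3})$. The $j$th summand on the left is $-\log(1-q_j/q_0)\ge q_j/q_0$. Therefore
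$$
\sum_jq_j\le C\varepsilon^{-2}\log(1/\varepsilon).\tag{9}
$$

**Step 3: a large equilibrium forces $\rho$ to be nearly linear.** Let $Q=\max_jq_j$ and $y(r)=\rho(r)-r$. We claim that
$$
\int_0^ry'^2\le Cr\quad\text{for all }r>0,\qquad\int_0^{\sqrt Q}y'^2\le C.\tag{10}
$$
The density of $X$ is at least $c/\sqrt q$ on $[0,\sqrt q]$. Thus the gain bound at $q=r^2$ gives the first estimate, and with it the second when $Q\le100$.

For $Q>100$, apply Lemma 2.2 to $u=\rho-1$ at $q=Q$. Since $\mathbb Eu^2\ge(\sqrt Q-1)^2$, the number $b=\mathbb E\rho'(X)$ satisfies $1\ge b^2\ge1-3/\sqrt Q$. Since $u\ge-1$, it also satisfies $b=\mathbb E[Xu]/Q\ge-1/\sqrt Q$. Hence $b>0$, and so $b\ge b^2$. It follows that
$$
\mathbb Ey'(X)^2\le2-2b\le6/\sqrt Q,
$$
which proves (10).

**Step 4: the sum of the reciprocals.** By (10) and Cauchy–Schwarz, $|y(r)|\le Cr$ for $r\ge1$, and $|y(r)|\le C\sqrt r$ for $1\le r\le\sqrt Q$. Put $W=(\rho^2-r^2)/r=2y+y^2/r$. Then $|W'|\le C(|y'|+|y|/r)$ for $r\ge1$. With $\delta=1/(2Q)$, we get
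$$
\int_1^\infty W'(r)^2\,e^{-\delta r^2}\,\frac{dr}{r}\le C.\tag{11}
$$
Indeed, the range $1\le r\le\sqrt Q$ contributes at most $C\int(y'^2+r^{-2})\le C$. For $i\ge0$, the range $2^i\sqrt Q\le r\le2^{i+1}\sqrt Q$ contributes at most $Ce^{-4^i/2}$.

Let $B(s)=\int_1^\infty W'(r)e^{-sr^2/2}dr$. Integration by parts gives
$$
A(s)=\int_0^1(\rho^2-r^2)e^{-sr^2/2}dr+\frac{W(1)e^{-s/2}+B(s)}{s},
$$
and hence
$$
|A(\delta+i\tau)|\le C\big(1+|\tau|^{-1}\big)\big(1+|B(\delta+i\tau)|\big).
$$
Plancherel's theorem in the variable $r^2/2$, together with (11), gives $\int|B(\delta+i\tau)|^2d\tau\le C$.

Now apply (7) with $s_0=16$. Since $\delta\le2$, the last two bounds show that its right side is at most $C$. By (8), $f(1/16)\ge9/16$, so $A(16)\ge c$. Each zero satisfies $2\delta\le s_j\le4$, so the $j$th summand is at least $-\log(1-s_j/16)\ge s_j/16$. Thus $\sum_j1/q_j\le C$. With (9), we conclude that
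$$
m^2\le\sum_jq_j\cdot\sum_j\frac1{q_j}\le C\varepsilon^{-2}\log(1/\varepsilon).\qquad∎
$$

*Proof of the lower bound.* We clip $|x|$ near zero and near infinity, which lowers the gain. We then cancel the first $m$ Gaussian moments of the resulting change in the squared activation.

**Step 1: Hermite functions.** Fix a small absolute constant $\kappa>0$, let $m$ be large, and put $q_0=4m/\kappa^2$. Let $\mathcal H_j$ be the space of functions $P(x)e^{-x^2/(2q_0)}$ with $P$ a polynomial of degree less than $j$. It is spanned by the first $j$ eigenfunctions of $-\partial_x^2+x^2/q_0^2$. With norms in $L^2(dx)$, it follows that
$$
\|v'\|^2+q_0^{-2}\|xv\|^2\le\frac{2j}{q_0}\|v\|^2\qquad(v\in\mathcal H_j).
$$
Both $v'$ and $xv$ lie in $\mathcal H_{j+1}$, and $\|v\|_\infty^2\le\|v\|\,\|v'\|$. Put $R=2\sqrt{6mq_0}=\sqrt{96}\,m/\kappa$. Every unit vector $v\in\mathcal H_{2m}$ then satisfies
$$
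\|v'\|\le\kappa,\qquad\|v\|_\infty\le\sqrt\kappa,\qquad\|v'\|_\infty\le1,\qquad\|x^mv\|\le(R/2)^m.\tag{12}
$$

**Step 2: cancelling moments.** Let $\psi(x)=\min\{\max(|x|,1),R\}$ and
$$
w=\psi^2-x^2=(1-x^2)_+-(x^2-R^2)_+ .
$$
For unit $v\in\mathcal H_{2m}$ and large $m$, (12) gives
$$
\Big|\int wv\Big|\le\tfrac43\sqrt\kappa+\|x^mv\|\,\big\|x^{2-m}\mathbf 1_{|x|>R}\big\|\le\tfrac43\sqrt\kappa+2^{-m}R^{5/2}\le2\sqrt\kappa .
$$
So there is an even $p_0\in\mathcal H_{2m}$ with $\|p_0\|\le2\sqrt\kappa$ and $\int(w-p_0)v=0$ for all $v\in\mathcal H_{2m}$. We take $\sigma_W=1$ and
$$
\phi=\sqrt{\psi^2-p},
$$
where $p\in\mathcal H_{2m}$ is an even perturbation of $p_0$ with $\|p\|\le3\sqrt\kappa$, chosen in Step 4. Since $\|p\|_\infty\le3\kappa\le1/2$, this is a bounded activation of finite slope variation.

**Step 3: the gain.** Write $\phi'^2=\mathbf 1_{1<|x|<R}+\theta$. On $1<|x|<R$,
$$
\theta=\frac{p-xp'+p'^2/4}{x^2-p},
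$$
and elsewhere $0\le\theta\le p'^2/2$. By (12) and Cauchy–Schwarz, $\|\theta\|_{L^1}+\|\theta\|_\infty\le C\sqrt\kappa$. We fix $\kappa$ so that this is at most $1/3$. Since $\mathbb P(|Z|\le1)\ge\frac23\min(1,q^{-1/2})$, we obtain
$$
1-\chi(q)\ge\tfrac13\min(1,q^{-1/2})+\mathbb P\big(|G|\ge R/\sqrt q\big).
$$
If $\sqrt q\le R/\sqrt{\log R}$, the first term is at least $\sqrt{\log R}/(3R)$. Otherwise the second is at least $\mathbb P(|G|\ge\sqrt{\log R})=R^{-1/2+o(1)}$. For large $m$, therefore,
$$
\sup_q\chi(q)\le1-\frac{\sqrt{\log R}}{3R}.\tag{13}
$$

**Step 4: the equilibria.** With $s=1/q$,
$$
\sqrt{2\pi q}\,\big(M(q)-q\big)=\int(w-p)\,e^{-sx^2/2}dx .
$$
For $p=p_0$, this function of $s$ vanishes to order at least $m$ at $s_0=1/q_0$. It is not identically zero, because $M$ is bounded.

The functions $x^{2j}e^{-s_0x^2/2}$, $0\le j<m$, form a basis of the even part of $\mathcal H_{2m}$. Let $v_0,\dots,v_{m-1}$ be the dual basis. Then $\int v_je^{-sx^2/2}dx$ vanishes at $s_0$ to order exactly $j$.

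Add small multiples of $v_{m-1},\dots,v_0$ to $p_0$, in this order. Choose each coefficient to reverse the sign immediately to the right of $s_0$, and small enough to preserve the signs at the finitely many points already selected. This produces $m+1$ points at which $M(q)-q$ alternates in sign.

Choose $\sigma_b^2>0$ small enough to preserve those signs, and such that $-\sigma_b^2$ is a regular value of $M(q)-q$. At least $\lfloor m/2\rfloor$ equilibria then have $f'<1$. They have $f'>-1/2$ by Theorem 4.1.

For small $\varepsilon$, take the largest $m$ for which the margin in (13) is at least $\varepsilon$. Then $m\ge c\,\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$. For the remaining $\varepsilon$, a constant activation suffices after decreasing $c$. ∎

## 5 Global Propagation Stability and the Number of Inputs

### 5.1 Convergence

**Theorem 5.1 (No sustained oscillation).** *Suppose that $(k-2)\chi\le1$ on an interval $J\subset(0,\infty)$. Then every orbit contained in $J$ converges to an equilibrium, to $0$, or to $\infty$. For $k\le2$, this applies to every activation, every $(\sigma_W,\sigma_b)$ and every orbit.*

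*Proof.* We first show that
$$
\text{there are no }a<b\text{ in }J\text{ with }f(a)\ge b\text{ and }f(b)\le a.\tag{14}
$$
For $k\le2$, (3) shows that $qf(q)$ is strictly increasing, which gives (14).

For $k\ge3$, put $\gamma=(k-2)/(2k-2)$ and $H(q)=q^\gamma+f(q)^\gamma$. Write $z=f/q$ and $\xi=qf'/f$, so that $H'=\gamma q^{\gamma-1}(1+\xi z^\gamma)$. On $J$, (3) gives $(k-2)z\xi^2-2\xi\le k$. If $H'\le0$, then $\xi\le-z^{-\gamma}$, and the weighted arithmetic–geometric mean inequality gives
$$
k\ge(k-2)z\xi^2-2\xi\ge(k-2)z^{1-2\gamma}+2z^{-\gamma}\ge k .
$$
The last step uses $(k-2)(1-2\gamma)=2\gamma$. Equality forces $f(q)=q$ and $f'(q)=-1$, and such points are isolated. Thus $H$ is strictly increasing on $J$. A pair as in (14) would have $H(a)\ge a^\gamma+b^\gamma\ge H(b)$, so none exists.

Now take an orbit that is not eventually constant. Call $q_\ell$ *rising* if $q_{\ell+1}>q_\ell$, and *falling* otherwise. We claim that every term after a rising term exceeds it. If not, let $j>\ell$ be the first index with $q_j\le q_\ell$, and put $b=q_{j-1}>q_\ell$. Let $i\ge\ell$ be the first index with $q_{i+1}\ge b$, and put $a=q_i$. Then $f(b)\le q_\ell\le a<b\le f(a)$, contrary to (14). In the same way, every term after a falling term is smaller than it.

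If one type occurs only finitely often, the orbit is eventually monotone. Otherwise the rising terms increase to some $a\in J$, and the falling terms decrease to some $b\in J$ with $b\ge a$. Each type follows the other infinitely often, so $f(a)=b$ and $f(b)=a$. By (14), $a=b$. In either case, a limit in $(0,\infty)$ is an equilibrium by continuity. ∎

### 5.2 Universality with Three Inputs

In logarithmic coordinates, the first inequality in (3) says that the variance map has slope greater than $-k/2$. Exchanging two distant intervals requires an average slope close to $-1$, which becomes possible at $k=3$.

**Theorem 5.2 (Universality).** *Let $T\in C^\infty(\mathbb R)$, $B\ge1$, $r\in\mathbb N$ and $\eta>0$. There are constants $\Lambda,\Lambda'>0$ and a smooth radial activation $\phi:\mathbb R^3\to(0,\infty)$, constant outside a ball, with the following property. For $\sigma_b=0$ and $\sigma_W^2=e^{\Lambda'\mu}$, the function*
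$$
(x,\mu)\longmapsto\Lambda^{-1}\log f\big(f(e^{\Lambda x})\big)
$$
*is within $\eta$ of $T(x)+\mu$ in $C^r([-B,B]^2)$.*

*Proof.* **An iterative square root.** Put $K=B+\max_{[-B,B]}|T|$. Choose $\delta\in(0,1)$ with $\delta|T'|\le1$ on $[-B,B]$. For large $D$, define
$$
F(x)=D+\delta T(x)\quad(|x|\le B),\qquad F(D+y)=y/\delta\quad(|y|\le\delta K).
$$
The function $F(t)+\frac54t$ has positive derivative on both intervals. Its values are $D+O(1)$ on the first and $\frac54D+O(1)$ on the second. For large $D$, we can therefore extend $F$ smoothly to $\mathbb R$ with $F'>-5/4$ and $F'$ compactly supported. With $\mu'=\delta\mu/(1+\delta)$,
$$
F\big(F(x)+\mu'\big)+\mu'=T(x)+\mu\qquad(|x|,|\mu|\le B).\tag{15}
$$

**Realizing $F$.** Define
$$
\phi(x)=\exp\Big(\tfrac\Lambda2F\big(\Lambda^{-1}\log|x|^2\big)\Big).
$$
This is smooth, positive, and constant near zero and near infinity. With $Y=\log|G|^2$,
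$$
F_\Lambda(t):=\Lambda^{-1}\log M(e^{\Lambda t})=F(t)+\Lambda^{-1}\log U_\Lambda(t),
$$
where
$$
U_\Lambda(t)=\mathbb E\exp\Big(Y\int_0^1F'(t+uY/\Lambda)\,du\Big).
$$
Jensen's inequality bounds $U_\Lambda$ below by $\exp(-\|F'\|_\infty\mathbb E|Y|)$. The $j$th derivative in $t$ of the integrand is bounded, uniformly in $t$ and $\Lambda$, by a constant times
$$
(1+|Y|)^j\big(e^{-5Y/4}+e^{\|F'\|_\infty Y}\big).
$$
This is integrable, because $\mathbb E|G|^{2p}<\infty$ for all $p>-3/2$ in three dimensions. Hence $\|F_\Lambda-F\|_{C^j(\mathbb R)}=O(1/\Lambda)$ for each $j$.

Put $\Lambda'=\Lambda\delta/(1+\delta)$. In the coordinate $q=e^{\Lambda t}$, the variance map is $F_\Lambda+\mu'$. The result follows from (15) for large $\Lambda$. ∎

We combine this with Jakobson's theorem in its form for perturbed families ([19]; see [20, Chapter V]). Let $T_\mu(x)$ be a smooth family sufficiently close to $\mu-x^2$ in $C^4([-3,3]^2)$. Then, for a set of $\mu$ of positive Lebesgue measure, a positive-measure set of points have orbits in $[-3,3]$ along which $|(T_\mu^\ell)'|$ grows exponentially.

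**Corollary 5.1 (Chaotic variance).** *There is a three-input activation, bounded between positive constants, with the following property at $\sigma_b=0$. For a positive-measure set of $\sigma_W$, a positive-measure set of $q_0$ satisfies*
$$
\liminf_{\ell\to\infty}\ell^{-1}\log|(f^\ell)'(q_0)|>0.
$$

*Proof.* Apply Theorem 5.2 with $T(x)=-x^2$, $B=3$ and $r=4$. Jakobson's theorem gives the claim for even $\ell$. Every orbit stays in a compact subset of $(0,\infty)$, on which $f'$ is bounded. This gives the claim for odd $\ell$. ∎

### 5.3 Finite-Width Fluctuations

Let $\phi$ have polynomial growth, and start (2) at $\hat q_0=q_0$. The conditional central limit theorem and the delta method, applied layer by layer, give $\sqrt n\,(\hat q_\ell-q_\ell)\Rightarrow\mathcal N(0,v_\ell)$ at each fixed depth. Here $v_0=0$ and
$$
v_{\ell+1}=f'(q_\ell)^2v_\ell+\sigma_W^4\operatorname{Var}|\phi(\sqrt{q_\ell}\,G)|^2 .\tag{16}
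$$
This is the usual recursion for the four-point vertex [5].

**Corollary 5.2 (Linear versus exponential growth).** *For $k\le2$, among the $q_0$ whose orbits stay in a compact subset of $(0,\infty)$, all but countably many have $v_\ell=O(\ell)$. Along the orbits of Corollary 5.1, $v_\ell$ grows exponentially.*

*Proof.* For $k\le2$, the orbit converges to an equilibrium of slope $\lambda>-1$. If $\lambda>1$, it must land exactly on that equilibrium. By analyticity, only countably many $q_0$ do so.

If $\lambda<1$, then $|f'(q_\ell)|\le1$ eventually. The same holds if $\lambda=1$: the orbit is either eventually constant or approaches monotonically from one side, and on that side analyticity forces $0<f'<1$ nearby. Now (16) gives $v_\ell=O(\ell)$.

For the second claim, $v_\ell\ge v_1\prod_{j=1}^{\ell-1}f'(q_j)^2$, and $v_1>0$ because $|\phi|$ is not constant. ∎

## 6 Explicit Examples

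All examples in this section have $\sigma_b=0$.

### 6.1 The Gaussian Radial Unit

**Proposition 6.1 (Sharpness of Theorem 5.1).** *Let $\phi(x)=e^{-|x|^2/2}$.*

1. *For $k\ge3$ and $\eta>0$, some $\sigma_W$ gives a two-cycle $a<b$ with $\chi\le1/(k-2)+\eta$ on $[a,b]$.*
2. *For $k=4$ and $\sigma_W=3/2$, the variances $1$ and $1/4$ form an attracting two-cycle, although $\chi(q)\le2/3$ for every $q>0$.*

*Proof.* Direct integration gives
$$
f(q)=\sigma_W^2(1+2q)^{-k/2},\qquad\chi(q)=\frac{kq}{1+2q}\,f(q).
$$
The function $q(1+2q)^{-k/2}$ has a strict maximum at $1/(k-2)$. Choose $a<1/(k-2)<b$ at which it takes equal values, and put $\sigma_W^2=b(1+2a)^{k/2}$. Then $f(a)=b$ and $f(b)=a$. As $a,b\to1/(k-2)$, the gain tends to $1/(k-2)$ uniformly on $[a,b]$.

For item 2, substitution gives $f(1)=1/4$, $f(1/4)=1$ and $f'(1)f'(1/4)=8/9$. The gain $9q/(1+2q)^3$ attains its maximum $2/3$ at $q=1/4$. ∎

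### 6.2 A Product of Three Scalar Units

**Proposition 6.2 (Every period).** *For $\phi(x)=x_1x_2x_3\,e^{-|x|^2/2}$ on $\mathbb R^3$ and all large $\sigma_W$, the variance map has periodic orbits of every period.*

*Proof.* Here $f(q)=Sq^3(1+2q)^{-9/2}$ with $S=\sigma_W^2$. As $S\to\infty$, there is $a\asymp S^{-1/3}$ with $f(a)=1$. Then $f^2(a)\asymp S$ and $f^3(a)\asymp S^{-1/2}$. For large $S$ we get $f^3(a)<a<f(a)<f^2(a)$. By Li and Yorke [18], a continuous interval map with such a point has every period. ∎

### 6.3 Chaos at Small Gain

**Proposition 6.3 (Asymptotic sharpness at all scales).** *For $0<\eta<1$ and all large $k$, some activation with $k$ inputs has $\sup_q\chi(q)\le(1+\eta)/k$ and a variance map of positive topological entropy.*

*Proof.* Let $T:[1,2]\to[1,2]$ be a tent map with slopes $\pm\sqrt{1+\eta}$. Its entropy is $\frac12\log(1+\eta)$. Extend it by constants, and take $\phi(x)=T(|x|/\sqrt k)$ and $\sigma_W=1$. Then $|\nabla\phi|^2\le(1+\eta)/k$ a.e.

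The map $\sigma\mapsto\sqrt{f(\sigma^2)}$ sends $[1,2]$ into itself. It converges uniformly to $T$ there, because $|G|/\sqrt k\to1$ in $L^2$. Topological entropy of continuous interval maps is lower semicontinuous under uniform convergence [21]. ∎

### 6.4 Summary Table

An activation may ignore some inputs, so the oscillating examples persist for larger $k$.

| Inputs $k$ | Every orbit has a limit | Every orbit has a limit if $\sup\chi\le1$ | Optimal condition forcing $\lvert f'(q^\star)\rvert<1$ |
|---|---|---|---|
| $1$ | yes | yes | $\chi(q^\star)<1/3$ |
| $2$ | yes | yes | $\chi(q^\star)<1/4$ |
| $3$ | no | yes | $\chi(q^\star)<1/5$ |
| $\ge4$ | no | no | $\chi(q^\star)<1/(k+2)$ |

*Table 1: Guarantees valid for all activations with $k$ inputs. Limits are taken in $[0,\infty]$.*

## 7 Related Work

**Signal propagation.** The variance map and the gain criterion come from Poole et al. [2] and Schoenholz et al. [3]. The closest general convergence result we know is that of Hayou, Doucet and Rousseau [4]. It treats scalar activations under the contraction hypothesis $\sigma_W^2\sup_q\mathbb E|\phi'^2+\phi\phi''|<1$, which also gives uniqueness. Theorem 5.1 needs no such hypothesis for $k\le2$, and Theorem 4.3 quantifies the failure of uniqueness under a gain bound.

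**Criticality.** Roberts, Yaida and Hanin [5] call $f'$ and $\chi$ the parallel and perpendicular susceptibilities, and use them to sort activations into universality classes. Recent papers study variance control for sparse activations [6], competing nonlinearities [7], and finite-width shifts of the edge of chaos [8]. We know of no earlier determination of the joint range of the two susceptibilities, or of the thresholds in $k$.

**Activation design.** Martens et al. [9] transform a given activation to meet finitely many conditions on its variance and correlation maps. Simon, Anand and DeWeese [10] realize prescribed dot-product kernels at one input scale. The problem from [1] treated in Theorem 3.1 prescribes two statistics at all scales.

**Analytic tools.** The inequality in Lemma 2.1 is Heisenberg's uncertainty inequality written in Gaussian space. The radial profile in Theorem 3.1 parallels the Hoffmann-Ostenhof bound on kinetic energy by density [15], and adding a phase to a fixed modulus follows Harriman [16]. Counting real zeros through Jensen's formula is classical; a related use appears in Borwein, Erdélyi and Kós [22]. In Theorem 4.3, the near-equality argument of Step 3 removes the extra logarithm that a direct application would lose.

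**Interval dynamics.** The passage from (14) to convergence is a version of Coppel's theorem [17]. Comparing a map with a decreasing involution, as the level sets of $H$ do, is known in population dynamics as enveloping [23]. We use the results of [18–21] as cited tools. Our contribution is to determine when the Gaussian averages of an activation permit such dynamics.

## 8 Discussion and Conclusion

The criticality theorem of [1] can be strengthened in two ways. Its variance condition is redundant below an explicit gain, and for scalar activations the variance has a limit without either condition. The constructions above show where these improvements end.

**Design principles.**

1. **Feasibility:** target curves must satisfy Theorem 3.1. Its condition is convex in $(M,N)$.
2. **Local stability:** for scalar activations, $\sigma_Wg_2<1/\sqrt3\approx0.577$ at an equilibrium secures both conditions in (1). If $\phi(0)=0$, the threshold is $(6\sqrt2-8)^{1/2}\approx0.697$. The value $0.8$ suggested in [1] for perturbations does not also secure variance stability at $\sigma_W=1$.
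3. **Multi-input units:** keeping $\chi\le1/(k-2)$ at all scales excludes sustained oscillation for $k\ge3$.

**Limitations.** The results concern Gaussian initialization and do not address training. Corollary 5.2 takes the width to infinity before the depth. The extremal activations are built for the purpose, and the universal ones use a very large range of variances. Any activation whose norm is nondecreasing along rays has a monotone variance map and cannot oscillate. The constant $1/(k-2)$ is exact for a gain bound on an interval containing the orbit. For a bound at all scales, we prove its optimality only asymptotically in $k$.

**Future research directions.**

1. **Leading constant:** find the exact asymptotics in Theorem 4.3, and the corresponding order when $\phi(0)=0$.
2. **Onset of chaos:** find the least $k$ that permits positive entropy with $\sup\chi<1$. Theorem 5.1 and Proposition 6.3 show that it is finite and at least four.
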